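\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RT}{\delta^{\mathrm{RT}}}
\newcommand{\Rb}{\overline{R}}

\begin{document}
\title{Can a Minimax Regret Rule Aggregate Evidence?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner must decide on a policy for her own population, using estimates from
studies conducted elsewhere. If the estimates were exact, she would intersect the
bounds that they imply and act on the result. Does any finite-sample minimax regret
rule approach this decision as the studies become precise? We show that typically
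none does. Under a Lipschitz restriction and with a precise enough nearest study,
every minimax regret rule adopts the policy with probability one half whenever the
effect in that study is zero, even if the other studies prove the policy beneficial.
Every monotone minimax regret rule discards the other studies. For polyhedral
parameter spaces we obtain the exact limiting loss, and a necessary and sufficient
condition for it to vanish. We then ask how much worst-case regret the planner must
concede in order to use all the studies. Any subexponentially small amount is
enough, and no exponentially small amount is. We derive the trade-off with sharp
constants for monotone and for unrestricted rules.
\end{abstract}

\section{Introduction}\label{sec:intro}

A policy maker who cannot run an experiment often has several experiments from other
places at her disposal. Each of them, combined with a limit on how much the effect
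can differ across populations, bounds the effect in her own population.
\citet{Manski20} proposes to aggregate such evidence by intersecting the bounds. A
distant study gives a wide interval, but it can still be decisive, because its
interval may exclude every negative value that the nearest study allows.

\citet{IK} add sampling error to this problem and evaluate treatment rules by their
maximum regret. They also consider the rule $\delta^*_{IS}$ that minimizes maximum
regret over the true identified set, and ask whether their linear aggregation rule
converges to it as the standard errors vanish. It need not. With one study, however,
they point out that a randomized minimax regret rule of \citet{MQS} does converge to
$\delta^*_{IS}$. Since there are infinitely many minimax regret rules when the
studies are precise, one might expect that a suitable choice among them works for any
number of studies. Is this so? If not, how far from minimax must a rule be in order
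to learn from all of the evidence?

We answer these questions in three steps. First, we find a restriction that all
minimax regret rules share, whether or not they are linear, monotone, or randomized
(Theorem~\ref{thm:rigid}). Under the Lipschitz parameter space with a unique and
sufficiently precise nearest study, the probability of adoption is exactly one half
whenever that study's true effect is zero. This holds even where the remaining
studies point identify a positive effect for the target population. If better news
never makes adoption less likely, the rule cannot depend on the remaining studies
at all.

Second, we show that this restriction is the only obstacle
(Theorem~\ref{thm:limit}). For polyhedral parameter spaces it operates on a linear
subspace, and we construct exactly minimax rules whose regret converges to that of
$\delta^*_{IS}$ everywhere off the subspace. This gives the least limiting loss
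relative to $\delta^*_{IS}$. With Euclidean covariates and a unique nearest study,
the loss is zero if and only if all studies lie on one ray from the target. It equals
the entire minimax regret as soon as some study is at least as close to the target as
to the nearest study.

Third, we let the maximum regret exceed its minimum by $\varepsilon_n$, where $n$
indexes sample size (Theorem~\ref{thm:frontier}). Where exact minimaxity rules it
out, uniform convergence to the regret of $\delta^*_{IS}$ is possible if and only if
$\log(1/\varepsilon_n)=o(n)$. Among monotone rules, a closed-form rule attains the
best trade-off, including its constant. When $\varepsilon_n$ is smaller than every
power of $1/n$, non-monotone rules do strictly better. They avoid paying for the
noise in the nearest study, and they gain a further factor of exactly $2/\pi$.

Section~\ref{sec:exact} sets up the problem and treats exactly minimax rules.
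Section~\ref{sec:near} treats nearly minimax rules. Section~\ref{sec:num} works
through a two-study example, and Section~\ref{sec:conc} concludes. Proofs not given
in the text are in the Appendix.

\subsection{Related Literature}

Minimax regret choice with a known identified set is solved by \citet{Manski07}.
With Gaussian estimates, \citet{Stoye12} obtains a minimax regret rule for one
signal, and \citet{Yata} does so for convex and symmetric parameter spaces. The rule
(\ref{eq:RT}) below has the form that they derive, and we claim no novelty for it.

The closest papers are \citet[Remark 4 and Appendix C.3]{IK}, discussed above, and
\citet{MQS}. The latter exhibit infinitely many minimax regret rules for the
Lipschitz problem, each a function of the nearest estimate, and compare them by
profiled regret. \citet{LP} criticize a minimax regret rule that ignores one of two
studies as lacking credibility once the data are seen. These results describe
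particular rules, or regimes in which the optimal rule is a linear threshold rule.
Ours apply to every minimax regret rule in the regime where there are many.
\citet{CMS} and \citet{Kido} measure performance asymptotically against a planner
who knows the identified set, without requiring finite-sample minimaxity.
\citet{MQS26} let the identified set shrink with the sample size, whereas we hold it
fixed. \citet{AF} give algorithms for computing $\varepsilon$-minimax rules.

Several of our tools are borrowed. Theorem~\ref{thm:rigid} uses the analyticity of
power functions, a classical source of negative results on unbiased and similar tests
\citep{Lehmann,Andrews}. \citet{MQS} use the related property of completeness to show
that all rules are admissible. Optimizing a second criterion subject to a bound on
maximum risk goes back to \citet{HL}, and our lower bound for monotone rules is a
constrained risk inequality in the spirit of \citet{BL}. Our constructions combine
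Gaussian sample splitting \citep[e.g.,][]{RY} with a pretest that resembles moment
selection \citep{AS}. The constant $2/\pi$ is obtained from the Poisson inequality
for bounded analytic functions.

\section{Exact minimax regret and the identified set}\label{sec:exact}

\subsection{Setting}

Let $\tau_0$ be the effect of the policy in the target population, net of its cost,
and let $\mu=(\tau_1,\dots,\tau_K)'$ collect the net effects in the $K$ study
populations. The planner observes
\[
Y=(\hat\tau_1,\dots,\hat\tau_K)'\sim\mathcal N(\mu,\Sigma/n),\qquad
\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_K^2),
\]
where the $\sigma_k>0$ are known. She also knows that $\bm\tau=(\tau_0,\mu')'$ lies
in a set $\mathcal T$. Limits are taken as $n\to\infty$ with $\mathcal T$ and
$\Sigma$ fixed. We write $\bm 1$ for a vector of ones, $e_k$ for the $k$-th unit
vector, and $\Phi$ and $\phi$ for the standard normal distribution function and
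density.

\begin{Assumption}\label{as:T}
$\mathcal T$ is a closed convex polyhedron with nonempty interior,
$\mathcal T=-\mathcal T$, and $\mathcal T+c\bm 1=\mathcal T$ for every $c\in\R$. The
set $\{\bm\tau\in\mathcal T:\tau_0=0\}$ is bounded.
\end{Assumption}

The symmetry and invariance conditions are those of \citet{IK}. Let $\mathcal M$ be
the set of feasible $\mu$. The origin is interior to $\mathcal T$, and hence to
$\mathcal M$. Solving the inequalities that define $\mathcal T$ for $\tau_0$ shows
that the identified set at $\mu\in\mathcal M$ is $[-U(-\mu),U(\mu)]$, where
\begin{equation}\label{eq:U}
U(\mu)=\min_{j\in J}\{w_j'\mu+b_j\},\qquad w_j'\bm 1=1,\quad b_j>0,
\end{equation}
for a finite set $J$. We use (\ref{eq:U}) to define $U$ on all of $\R^K$, and set
\[
b\equiv\min_{j\in J}b_j,\qquad N\equiv\{j\in J:b_j=b\},\qquad
\mathcal H\equiv\{\mu\in\R^K:w_j'\mu=0\text{ for all }j\in N\}.
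\]
Thus $\mathcal H$ is the subspace on which all the narrowest bounds are centered at
zero.

\begin{Example}[Lipschitz parameter space]\label{ex:lip}
Let $\mathcal T=\{\bm\tau:|\tau_k-\tau_l|\le C_{kl}\text{ for all }k,l\}$, where
$(C_{kl})$ is a metric on $\{0,\dots,K\}$. The leading case is
$C_{kl}=C\|x_k-x_l\|$ for distinct covariate vectors $x_0,\dots,x_K$. Put
$b_k=C_{0k}$. Then $\mathcal M$ consists of the vectors $\mu$ that satisfy the
constraints with $k,l\ge1$, and the identified set is
$\bigcap_k[\tau_k-b_k,\tau_k+b_k]$.

Call study $k$ \emph{screened} if $b_k=b_l+C_{lk}$ for another study $l$. Its interval
then contains that of $l$. We therefore take $J$ to be the set of unscreened studies,
with $w_k=e_k$. The set $N$ consists of the studies nearest to the target, and
$\mathcal H=\{\mu:\tau_k=0\text{ for all }k\in N\}$.
\end{Example}

\subsection{Regret and consistency}

A rule is a measurable function $\delta:\R^K\to[0,1]$ that gives the probability of
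adoption. It is \emph{monotone} if it is nondecreasing in each estimate. With
$p_\delta(\mu)\equiv E_\mu[\delta(Y)]$, its regret is
$\tau_0(1\{\tau_0\ge0\}-p_\delta(\mu))$. Let $A(\mu)\equiv\max\{U(\mu),0\}$ and
$B(\mu)\equiv A(-\mu)$ be the largest possible gain and loss from adoption.
Maximizing over the identified set gives the profiled regret
\[
\Rb(\mu,\delta)=\max\{A(\mu)(1-p_\delta(\mu)),\;B(\mu)p_\delta(\mu)\},
\]
and the maximum regret is $\sup_{\mu\in\mathcal M}\Rb(\mu,\delta)$. A planner who knew
$\mu$ would adopt with probability $\delta^*_{IS}(\mu)$ and have maximum regret
$r(\mu)$, where
\[
\delta^*_{IS}=\frac{A}{A+B},\qquad r=\frac{AB}{A+B}
\]
\citep{Manski07}. If $A=B=0$, every action is optimal and $r=0$.

\begin{Definition}
The \emph{gap} of a rule is
$G(\delta)\equiv\sup_{\mu\in\mathcal M}\{\Rb(\mu,\delta)-r(\mu)\}$. A sequence
$\delta_n$ is \emph{consistent} if $\Rb(\mu,\delta_n)\to r(\mu)$ for each
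$\mu\in\mathcal M$, and \emph{uniformly consistent} if $G(\delta_n)\to0$.
\end{Definition}

Consistency is equivalent to $p_{\delta_n}(\mu)\to\delta^*_{IS}(\mu)$ at every
feasible $\mu$ with $A+B>0$. The plug-in rule $\delta^*_{IS}(Y)$ is uniformly
consistent (Lemma~\ref{lem:proj}), so the requirement is easy to meet on its own.

Let $\bar w$ be the average of $\{w_j:j\in N\}$, and let $\theta=b\sqrt{2/\pi}$. We
work with precise studies in the following sense.

\begin{Assumption}\label{as:n}
$\theta_n^2\equiv\theta^2-\bar w'\Sigma\bar w/n>0$.
\end{Assumption}

In Example~\ref{ex:lip} with study 1 as the unique nearest study, this says that $b_1$
exceeds $\sqrt{\pi/2}$ times the standard error of $\hat\tau_1$. The random threshold
rule of \citet{Stoye12} and \citet{Yata} is
\begin{equation}\label{eq:RT}
\RT(y)=\Phi(\bar w'y/\theta_n),\qquad\text{so that}\qquad
p_{\RT}(\mu)=\Phi(\bar w'\mu/\theta).
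\end{equation}
Its maximum regret is $b/2$ (Lemma~\ref{lem:slack}). Since $r(0)=b/2$, a rule is
minimax regret if and only if its maximum regret is $b/2$.

\subsection{A restriction on all minimax regret rules}

Let $\delta$ be minimax regret. If $\mu\in\mathcal H$ is close to zero, then
$\mu\in\mathcal M$ and the bounds outside $N$ are slack, so $A(\mu)=B(\mu)=b$. The
inequality $\Rb(\mu,\delta)\le b/2$ forces $p_\delta(\mu)=1/2$. Now $p_\delta$ is the
convolution of a bounded function with a Gaussian density, so it is real analytic.
Being constant on a relatively open subset of $\mathcal H$, it is constant on all of
$\mathcal H$.

Suppose in addition that $\delta$ is monotone and $e_k\in\mathcal H$. For each $x>0$,
the function $\delta(y+xe_k)-\delta(y)$ is nonnegative, and its mean under $\mu=0$ is
$p_\delta(xe_k)-p_\delta(0)=0$. It therefore vanishes for almost every $y$. By
Fubini's theorem, $\delta$ agrees almost everywhere with a function that does not
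involve any such coordinate. We have proved the following.

\begin{Theorem}\label{thm:rigid}
Under Assumptions~\ref{as:T} and~\ref{as:n}, every minimax regret rule satisfies
\[
p_\delta(\mu)=1/2\qquad\text{for all }\mu\in\mathcal H.
\]
If the rule is monotone, it is almost surely a function of
$(\hat\tau_k:e_k\notin\mathcal H)$. In Example~\ref{ex:lip}, a monotone minimax regret
rule thus uses only the nearest studies.
\end{Theorem}

\begin{Remark}\label{rem:cost}
A weaker property than monotonicity extends the restriction beyond $\mathcal H$.
Raising the cost of the policy by $c$ replaces $Y$ with $Y-c\bm1$. Suppose that this
never encourages adoption, so that $\delta(y-c\bm 1)$ is nonincreasing in $c$. In
Example~\ref{ex:lip} with $N=\{1\}$, we have $\mu-\tau_1\bm1\in\mathcal H$ for every
$\mu$. A minimax regret rule of this kind therefore has $p_\delta(\mu)\le1/2$ whenever
$\tau_1\le0$, and $p_\delta(\mu)\ge1/2$ whenever $\tau_1\ge0$.
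\end{Remark}

\subsection{The smallest attainable gap}

Theorem~\ref{thm:rigid} forces a coin flip, on average, throughout $\mathcal H$. The
largest resulting loss relative to $\delta^*_{IS}$ is
\begin{equation}\label{eq:Gamma}
\Gamma\equiv\sup_{\mathcal H\cap\mathcal M}\left\{\frac{\max\{A,B\}}2-r\right\}
=\sup_{\mathcal H\cap\mathcal M}\frac{\max\{A,B\}\,|A-B|}{2(A+B)},
\end{equation}
with $0/0=0$. The next theorem shows that exact minimaxity costs nothing more in the
limit.

\begin{Theorem}\label{thm:limit}
Under Assumptions~\ref{as:T} and~\ref{as:n}, every minimax regret rule has
$G(\delta)\ge\Gamma$. There are rules $\delta_n$, exactly minimax regret for all large
$n$, such that $G(\delta_n)\to\Gamma$ and $\Rb(\mu,\delta_n)\to r(\mu)$ for every
$\mu\in\mathcal M\setminus\mathcal H$. Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] some sequence of minimax regret rules is consistent;
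\item[(b)] some sequence of minimax regret rules is uniformly consistent;
\item[(c)] the identified set is symmetric about zero at every
$\mu\in\mathcal H\cap\mathcal M$, that is, $\Gamma=0$.
\end{enumerate}
\end{Theorem}

The rule $\delta_n$ tests whether $\mu\in\mathcal H$. It follows $\RT$ if the test
accepts and the plug-in rule if it rejects. We recenter the rejection indicator so
that its mean vanishes to second order on $\mathcal H$, which keeps the rule exactly
minimax.

\begin{Corollary}\label{cor:lip}
In Example~\ref{ex:lip}, let $\gamma=\max_k\min_{j\in N}(b+C_{jk}-b_k)$. Then
\[
\Gamma=\begin{cases}\dfrac{b\gamma}{2(2b-\gamma)}&\text{if }\gamma<b,\\[2mm]
b/2&\text{if }\gamma\ge b.\end{cases}
\]
In particular, $\Gamma=0$ if and only if every study outside $N$ is screened.
\end{Corollary}

If all studies are equally far from the target, a uniformly consistent sequence of
minimax regret rules exists. This extends the known case $K=1$. With Euclidean
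distances and $N=\{1\}$, such a sequence exists if and only if every $x_k$ lies on the
ray from $x_0$ through $x_1$. At the other extreme, $\Gamma=b/2$ whenever
$\|x_k-x_0\|\le\|x_k-x_1\|$ for some study $k$. Every minimax regret rule then incurs
its maximum regret at a point where the better action is identified.

\section{Nearly minimax regret rules}\label{sec:near}

We now let the planner concede some worst-case regret. Define
\[
\mathcal G_n(\varepsilon)\equiv\inf\Big\{G(\delta):
\sup_{\mu\in\mathcal M}\Rb(\mu,\delta)\le b/2+\varepsilon\Big\},
\]
and let $\mathcal G^{\mathrm{mon}}_n(\varepsilon)$ be the same infimum over monotone
rules.

\subsection{Projection rules}

\begin{Definition}[Projection rules]
For a tolerance $g\ge0$, let $\delta^g(y)$ be the point closest to $\RT(y)$ in the
interval
\[
\big\{a\in[0,1]:\max\{A(y)(1-a),B(y)a\}\le r(y)+g\big\}.
\]
\end{Definition}

The planner starts from the minimax regret rule. She departs from it only as far as is
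needed to come within $g$ of the best regret on the estimated identified set.
Explicitly, $\delta^g$ is the median of $\ell$, $\RT$ and $u$, where
\begin{equation}\label{eq:lu}
\ell=\max\Big\{0,\frac{A}{A+B}-\frac gA\Big\},\qquad
u=\min\Big\{1,\frac{A}{A+B}+\frac gB\Big\},
\end{equation}
with $\ell=0$ if $A=0$ and $u=1$ if $B=0$. Both endpoints are nondecreasing in $A$ and
nonincreasing in $B$. Hence $\delta^g$ is monotone in Example~\ref{ex:lip}. The choice
$g=0$ gives the plug-in rule.

\subsection{The trade-off between maximum regret and the gap}

\begin{Theorem}\label{thm:frontier}
In Example~\ref{ex:lip}, suppose that $N=\{1\}$ and $\Gamma>0$. Let $\sigma_*$ be the
largest $\sigma_k$ among the unscreened studies other than study 1. Let
$\varepsilon_n=n^{-1/2}\exp(-\lambda_n^2/2)$, where $\lambda_n\to\infty$ and
$\lambda_n=o(\sqrt n)$.
\begin{enumerate}
\item[(i)] For monotone rules,
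\[
\mathcal G_n^{\mathrm{mon}}(\varepsilon_n)
=(1+o(1))\,\frac{\sqrt{\sigma_1^2+\sigma_*^2}}{4}\cdot\frac{\lambda_n}{\sqrt n},
\]
and projection rules attain this value to first order.
\item[(ii)] If also $\lambda_n^2/\log n\to\infty$, then
\[
\mathcal G_n(\varepsilon_n)
=(1+o(1))\,\frac2\pi\cdot\frac{\sigma_*}{4}\cdot\frac{\lambda_n}{\sqrt n}.
\]
\end{enumerate}
\end{Theorem}

To interpret the constants, suppose that a distant study shortens the nearest study's
interval $[-b,b]$ by a small amount $h$ at one end. Ignoring it costs about $h/4$. A
monotone rule that stays within $\varepsilon_n$ of minimax cannot respond in all such
cases until $h$ is about $\lambda_n$ standard errors of the difference between the two
estimates. A non-monotone rule can offset its false alarms by small movements in the
opposite direction at other data points. This removes $\sigma_1$ from the formula, and
Lemma~\ref{lem:2pi} shows that the remaining delay can be shortened by the factor
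$2/\pi$ and no more.

\begin{Corollary}\label{cor:subexp}
In Example~\ref{ex:lip} with $N=\{1\}$ and $\Gamma>0$, let $\varepsilon_n\in(0,1]$. A
uniformly consistent sequence of rules with maximum regret at most $b/2+\varepsilon_n$
for all large $n$ exists if and only if $\log(1/\varepsilon_n)=o(n)$. In that case the
rules can be taken to be monotone.
\end{Corollary}

\section{Numerical illustration}\label{sec:num}

Take the design of \citet[Appendix C.3]{IK}, in which $(x_0,x_1,x_2)=(0,1,-2)$ and
$C=1$. Here $b=1$, $\gamma=2$ and $\Gamma=1/2$. Table~\ref{tab} applies as soon as the
standard error of the first study is below $\sqrt{2/\pi}\simeq0.798$, however precise
the second study is. In the last row the two studies together imply $\tau_0=1$, yet
every minimax regret rule rejects the policy half of the time.

\begin{table}[ht]
\centering
\caption{Adoption probability and profiled regret when $\tau_1=0$.}\label{tab}
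\begin{tabular}{cccccc}\hline
&&\multicolumn{2}{c}{Known identified set}&\multicolumn{2}{c}{Any minimax regret rule}\\
$\tau_2$&Identified set&$\delta^*_{IS}$&$r$&$p_\delta$&$\Rb$\\\hline\hline
$1$&$[-1,1]$&$1/2$&$1/2$&$1/2$&$1/2$\\
$1.5$&$[-0.5,1]$&$2/3$&$1/3$&$1/2$&$1/2$\\
$2$&$[0,1]$&$1$&$0$&$1/2$&$1/2$\\
$3$&$\{1\}$&$1$&$0$&$1/2$&$1/2$\\\hline
\end{tabular}
\end{table}

At $(\tau_1,\tau_2)=(-0.2,2.5)$ the identified set is $[0.5,0.8]$, and every rule
covered by Remark~\ref{rem:cost} rejects at least half of the time. If
$\sigma_1=\sigma_2=1$, the coefficients of $\lambda_n/\sqrt n$ in
Theorem~\ref{thm:frontier} are about $0.354$ for monotone rules and $0.159$ for
unrestricted rules.

\section{Conclusion}\label{sec:conc}

When studies are precise, exact minimax regret typically prevents the planner from
acting on the intersection of their bounds. The conflict disappears once she accepts a
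very small increase in maximum regret, and a monotone rule in closed form then uses
all the informative studies.

Three questions remain. We have not determined the unrestricted trade-off when
$\varepsilon_n$ is only polynomially small. The rule that attains
Theorem~\ref{thm:frontier}(ii) comes from a duality argument, and an explicit version
would be useful. Finally, Theorem~\ref{thm:limit} relies on the parameter space being
a polyhedron, and we do not know the corresponding criterion for general convex sets.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section{Proofs and Lemmas}

Below, $n$ is large, and $c$ and $L$ are positive constants that may change between
occurrences. They depend only on $\mathcal T$, $\Sigma$ and quantities declared fixed.
A sequence is \emph{negligible} if it is $O(n^{-m})$ for every $m$. The letter $\zeta$
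denotes a negligible sequence that does not depend on $\mu$. Let $d(y)$ be the
distance from $y$ to $\mathcal H$ in the norm $(y'\Sigma^{-1}y)^{1/2}$, and put
\[
z(y)=\bar w'y,\qquad t(y)=b+z(y)-U(y)\ge0,\qquad Q(y)=\min\{1,z(y)^2+t(y)\}.
\]
The functions $A$, $B$, $r$ and $Q$ are Lipschitz on $\R^K$, and $r$ and $d$ are even.
Both $\RT$ and $\delta^g$ satisfy $\delta(-y)=1-\delta(y)$. For these rules,
$Bp_\delta$ at $\mu$ therefore equals $A(1-p_\delta)$ at $-\mu$.

\begin{Lemma}\label{lem:slack}
On $\R^K$ we have (a) $Q\ge c\min\{1,d^2\}$; (b) $A\,\Phi(-z/\theta)\le b/2-cQ$; and
(c) $r\le b/2-cQ$.
\end{Lemma}

\begin{proof}
(a) The numbers $z-w_j'y$, $j\in N$, sum to zero and are at most $t$. Hence
$\max_{j\in N}|w_j'y|\le|z|+|N|t$. The left side is a seminorm with kernel
$\mathcal H$, so $d\le L(|z|+t)$. This gives (a).

(b) The function $\psi(z)=(b+z)_+\Phi(-z/\theta)$ has $\psi(0)=b/2$ and
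$\psi'(0)=1/2-b\phi(0)/\theta=0$. Since $\Phi$ is log-concave, $(\log\psi)''<0$ on
$(-b,\infty)$. Thus $\psi(z)\le b/2-c\min\{1,z^2\}$. Since $A=(b+z-t)_+$, this proves
(b) for $|z|>b/2$. For $|z|\le b/2$, use
$A\,\Phi(-z/\theta)=\psi(z)-\min\{t,b+z\}\Phi(-z/\theta)$.

(c) If $AB=0$, then $r=0$. Otherwise $A=b+z-t$ and $B\le b-z$. Then
$r\le(A+B)/4\le b/2-t/4$. As $r$ is increasing in $A$ and $B$, we also have
$r\le b/2-z^2/(2b)$.
\end{proof}

\begin{Lemma}\label{lem:proj}
There is a constant $c_0>0$ such that, for all $g\ge0$ and $\mu,y\in\R^K$,
\begin{enumerate}
\item[(a)] $\Rb(\mu,\delta^g)\le r(\mu)+g+Ln^{-1/2}$;
\item[(b)] $A(\mu)(1-p_{\delta^g}(\mu))\le b/2-cQ(\mu)+Ln^{-1/2}$;
\item[(c)] $\RT(y)+s\{\delta^g(y)-\RT(y)\}\in[0,1]$ for every $s\in[-c_0,1]$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Because $A$ is Lipschitz,
\[
A(\mu)(1-p_{\delta^g}(\mu))\le E_\mu[A(Y)(1-\delta^g(Y))]+Ln^{-1/2}.
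\]
The integrand is at most $r(Y)+g$, and $r$ is Lipschitz. This and symmetry give (a).

For (b), at each $y$ either $\delta^g\ge\RT$, or $B>0$ and $\delta^g=u\ge A/(A+B)$. So
the integrand is at most $\max\{A\,\Phi(-z/\theta_n),r\}$. Since $A\le b+|z|$ and
$\theta-\theta_n=O(1/n)$, replacing $\theta_n$ by $\theta$ changes this by $O(1/n)$
uniformly in $y$. Now apply Lemma~\ref{lem:slack} and the Lipschitz property of $Q$.

In (c), only $s<0$ needs an argument. If $\delta^g(y)>\RT(y)$, then $\ell(y)>0$, so
$A(y)>0$ and $z(y)>-b$. Hence $\RT(y)\ge c_0\equiv\Phi(-2b/\theta)$, and the expression
in (c) lies between $\RT(y)-c_0\ge0$ and $\RT(y)$. The case $\delta^g(y)<\RT(y)$ is
symmetric.
\end{proof}

\begin{Lemma}\label{lem:test}
Let $\kappa=\kappa_n>0$ satisfy $n\kappa^2/\log n\to\infty$. Let $\pi_0$ be the
probability that $d(Y)>\kappa$ under $\mu=0$, and define
\[
\hat S_{\mathcal H}=\frac{1\{d(Y)>\kappa\}-\pi_0}{1-\pi_0},\qquad
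S_{\mathcal H}(\mu)=E_\mu[\hat S_{\mathcal H}].
\]
Then $-\zeta\le\hat S_{\mathcal H}\le1$ and $0\le S_{\mathcal H}\le1$. Moreover,
$S_{\mathcal H}(\mu)\le\zeta d(\mu)^2$ if $d(\mu)\le\kappa/2$, and
$1-S_{\mathcal H}(\mu)\le\zeta$ if $d(\mu)\ge2\kappa$.
\end{Lemma}

\begin{proof}
In orthonormal coordinates on the orthogonal complement of $\mathcal H$, we have
$d(Y)=\|m+Z/\sqrt n\|$, where $\|m\|=d(\mu)$ and $Z$ is standard normal. The probability
$\pi_1=P(\|Z\|\ge\sqrt n\kappa/2)$ is negligible. This gives the bounds on
$\hat S_{\mathcal H}$ and on $1-S_{\mathcal H}$. A noncentral chi-squared variable is
stochastically larger than a central one, so $S_{\mathcal H}\ge0$. As a function of
$m$, $S_{\mathcal H}$ is smooth and even, and it vanishes at zero. Its second derivative
along a unit vector $v$ is
\[
n\,E\big[1\{\|m+Z/\sqrt n\|>\kappa\}\{(v'Z)^2-1\}\big]/(1-\pi_0).
\]
For $\|m\|\le\kappa/2$, the Cauchy--Schwarz inequality bounds this by $Ln\sqrt{\pi_1}$.
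Taylor's theorem completes the proof.
\end{proof}

Both constructions below use the following device. Fix $\alpha\in(0,1)$, draw
$\xi\sim\mathcal N(0,\Sigma/n)$ independently of $Y$, and set
\[
Y^{(1)}=Y+\sqrt{(1-\alpha)/\alpha}\;\xi,\qquad Y^{(2)}=Y-\sqrt{\alpha/(1-\alpha)}\;\xi.
\]
These are independent versions of the data with $n$ replaced by $\alpha n$ and
$(1-\alpha)n$. Statistics computed from them are calibrated to those sample sizes. Let
$\hat S\in[-c_0,1]$ be a function of $Y^{(1)}$, and possibly of further independent
noise, whose mean $S(\mu)$ lies in $[0,1]$. By Lemma~\ref{lem:proj}(c),
\begin{equation}\label{eq:mix}
\delta(Y)=E\big[\RT(Y^{(2)})+\hat S\{\delta^g(Y^{(2)})-\RT(Y^{(2)})\}\,\big|\,Y\big]
\end{equation}
is a rule. By independence, $p_\delta=(1-S)p_{\RT}+Sp_{\delta^g}$. Profiled regret is
convex in the adoption probability, so
\begin{equation}\label{eq:convex}
\Rb(\mu,\delta)\le(1-S(\mu))\,\Rb(\mu,\RT)+S(\mu)\,\Rb(\mu,\delta^g).
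\end{equation}
Let $\Delta(\mu)=\Rb(\mu,\RT)-r(\mu)$. By (\ref{eq:RT}) and Lemma~\ref{lem:slack},
$\Delta$ is continuous, takes values in $[0,b/2]$, and does not depend on $n$. On
$\mathcal H$ it equals the expression maximized in (\ref{eq:Gamma}).

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Theorem~\ref{thm:rigid}, every minimax regret rule has $\Rb-r=\Delta$ on
$\mathcal H\cap\mathcal M$. This proves $G(\delta)\ge\Gamma$ and shows that (a) implies
(c).

Let $\delta_n$ be the rule (\ref{eq:mix}) with $\alpha=1/2$, $g=0$,
$\hat S=\hat S_{\mathcal H}$ and $\kappa=n^{-1/5}$. Lemmas~\ref{lem:slack}
and~\ref{lem:proj}(a), together with (\ref{eq:convex}), give
\[
\Rb(\mu,\delta_n)\le b/2-c\min\{1,d(\mu)^2\}+Ln^{-1/2}S_{\mathcal H}(\mu).
\]
If $d(\mu)\ge\kappa/2$, the right side is at most $b/2$, because
$n^{-1/2}=o(\kappa^2)$. If $d(\mu)\le\kappa/2$, it is at most $b/2$, because
$S_{\mathcal H}\le\zeta d^2$. Thus $\delta_n$ is minimax regret for large $n$.

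Next, $\Rb-r\le(1-S_{\mathcal H})\Delta+Ln^{-1/2}$, which tends to zero uniformly on
$\{d\ge2\kappa\}$. This proves convergence off $\mathcal H$, and it gives
\[
G(\delta_n)\le\sup\{\Delta(\mu):\mu\in\mathcal M,\ d(\mu)\le2\kappa\}+o(1).
\]
Every $\mu\in\mathcal M$ is within a bounded distance of a multiple of $\bm1$, while
$z(\bm1)=1$ and $|z|\le Ld$. The closed sets $\{\mu\in\mathcal M:d(\mu)\le2\kappa\}$ are
therefore compact, and they decrease to $\mathcal H\cap\mathcal M$. By continuity of
$\Delta$, $G(\delta_n)\to\Gamma$. Hence (c) implies (b), which clearly implies (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Write $C_{Nk}=\min_{j\in N}C_{jk}$. On $\mathcal H\cap\mathcal M$ we have
$|\tau_k|\le C_{Nk}$, so $A$ and $B$ lie in $[(b-\gamma)_+,b]$. The vector with
$\tau_k=C_{Nk}$ belongs to $\mathcal H\cap\mathcal M$, and it has $A=b$ and
$B=(b-\gamma)_+$. For $A\ge B$, the function $A(A-B)/\{2(A+B)\}$ increases in $A$ and
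decreases in $B$. The formula follows.

If some $k\notin N$ is unscreened, then $b_k<b+C_{Nk}$ and $\gamma>0$. If every
$k\notin N$ is screened, induction in increasing order of $b_k$ and the triangle
inequality give $b_k\ge b+C_{Nk}$ for all $k$. Then $\gamma=0$.
\end{proof}

From now on we adopt the setting of Theorem~\ref{thm:frontier}. Put
$J'=J\setminus\{1\}$, which is nonempty by Corollary~\ref{cor:lip}. Put also
$a_k=b_k-b$ and $\bar\sigma^2=\sigma_1^2+\sigma_*^2$. Then
\[
z(y)=y_1,\qquad d(y)=|y_1|/\sigma_1,\qquad t(y)=\max_{k\in J'}(y_1-y_k-a_k)_+ .
\]

\begin{Lemma}\label{lem:leak}
Fix $\eta\in(0,1)$, and let $g\to0$ with $\sqrt n\,g\to\infty$. For all large $n$ and
all $\mu\in\R^K$,
\[
\Rb(\mu,\delta^g)\le\frac b2-c\min\{1,\tau_1^2\}
+n^{-1/2}\exp\Big\{-\frac{8(1-\eta)ng^2}{\bar\sigma^2}\Big\}.
\]
\end{Lemma}

\begin{proof}
By symmetry it suffices to bound $A(1-p_{\delta^g})$. Lemma~\ref{lem:proj}(b) does this
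when $Q(\mu)$ exceeds a large multiple of $n^{-1/2}$. Otherwise $\tau_1=O(n^{-1/4})$,
$t(\mu)=O(n^{-1/2})$ and $A(\mu)\le2b$. By Lemma~\ref{lem:slack}(b), it is then enough
to show that $2b\,E_\mu[(\RT-\delta^g)_+]$ is at most the last term in the display.

Let $\kappa=g^{2/5}$, and consider $y$ with $|y_1|\le\kappa$ and $t(y)\le\kappa$. There
$A=b+y_1-t$ and $B\le b-y_1$, so (\ref{eq:lu}) gives
\[
u(y)\ge\frac12+\frac{y_1}{2b}-\frac{(b-y_1)\,t}{2b(2b-t)}+\frac g{b-y_1}.
\]
Also $\RT(y)=1/2+y_1/(2b)+O(\kappa^3+1/n)$, and this remainder is $o(g)$. Hence,
uniformly over such $y$,
\[
(\RT-\delta^g)_+=(\RT-u)_+\le L\big(t(y)-4g(1-o(1))\big)_+ .
\]
We have $t(Y)\le t(\mu)+\max_{k\in J'}(\xi_k)_+$, where
$\xi_k=(Y_1-\tau_1)-(Y_k-\tau_k)$ is centered normal with variance at most
$\bar\sigma^2/n$. Further, $t(\mu)=o(g)$, and
$E[(\xi_k-x)_+]\le\bar\sigma n^{-1/2}\phi(\sqrt n\,x/\bar\sigma)$ for $x\ge0$. These $y$
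therefore contribute at most
\[
Ln^{-1/2}\exp\{-8(1-o(1))ng^2/\bar\sigma^2\}
\]
to the expectation. Since $\tau_1$ and $t(\mu)$ are $o(\kappa)$, the remaining $y$ have
probability at most $L\exp(-cn\kappa^2)$. The result follows because $ng^2\to\infty$ and
$ng^2+\log n=o(n\kappa^2)$.
\end{proof}

For a bounded continuous function $v$ and $s>0$, define the Poisson integral
\[
P_sv(\xi)=\frac s\pi\int_\R\frac{v(\xi+x)}{s^2+x^2}\,dx .
\]
We use the following classical fact \citep[Chapter II]{Garnett}. Let $\Psi$ be bounded
and continuous on the closed upper half-plane and analytic in its interior. If
$|\Psi|\le e^v$ on $\R$, then
\begin{equation}\label{eq:poisson}
|\Psi(\xi+is)|\le\exp\{P_sv(\xi)\}.
\end{equation}

\begin{Lemma}\label{lem:omega}
Let $\omega(\xi)=\min\{\xi^2,\lambda^2\}/2$ with $\lambda>0$. For all $\xi\in\R$ and
$s>0$,
\[
\frac{2\lambda s}\pi-\frac{s^2}2\le P_s\omega(\xi)\le\omega(\xi)+\frac{2\lambda s}\pi .
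\]
\end{Lemma}

\begin{proof}
Note that $\int_\R\omega(x)x^{-2}dx=2\lambda$. The function $\omega(\xi)-\xi^2/2$ is
concave, and $0\le\omega\le\lambda^2/2$. Hence
\[
\omega(\xi+x)+\omega(\xi-x)-2\omega(\xi)\le\min\{x^2,\lambda^2\}=2\omega(x).
\]
Integrating against the Poisson kernel over $x>0$ gives the upper bound.

The kernel and $\lambda^2/2-\omega$ are both symmetric and unimodal, so their
convolution is largest at zero. Therefore
\[
P_s\omega(\xi)\ge P_s\omega(0)
=\frac{2\lambda s}\pi-\frac{s^3}\pi\int_\R\frac{\omega(x)}{x^2(s^2+x^2)}\,dx
\ge\frac{2\lambda s}\pi-\frac{s^2}2.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:2pi}
Fix $\eta\in(0,2/\pi)$. There is a constant $W$ such that the following hold for all
large $\lambda$.
\begin{enumerate}
\item[(a)] If $q$ is measurable, $|q|\le1$, and $|q*\phi|\le e^{-\lambda^2/2}$ on
$[-W\lambda,0]$, then $|(q*\phi)(T)|\le e^{-\eta^2\lambda^2/20}$ at
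$T=(2/\pi-\eta)\lambda$.
\item[(b)] For $T=(2/\pi+\eta)\lambda$, there is a measurable $q$ with
$|q-1_{(T,\infty)}|\le\eta^{-1}e^{-\eta^2\lambda^2/2}$ on $\R$ and
$|q*\phi|\le e^{-\lambda^2/2}$ on $(-\infty,0]$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Choose $W$ so that $\rho=1+W^{-2}$ satisfies $2/(\pi\rho)\ge2/\pi-\eta/2$. The
function $f=q*\phi$ is entire, with $|f(x+iy)|\le e^{y^2/2}$. Let
$F(x)=f(x)\exp\{-(x-T)^2/(2W^2)\}$. Shifting the line of integration by $i\xi/\rho$
gives
\[
\Big|\int_\R F(x)e^{i\xi x}dx\Big|\le\sqrt{2\pi}\,We^{-\xi^2/(2\rho)}.
\]
Splitting the negative half-line at $-W\lambda$ gives
$\int_{-\infty}^0|F|\le2\sqrt{2\pi}\,We^{-\lambda^2/2}$. Thus
$\Psi(w)=\int_0^\infty F(x)e^{iwx}dx$ satisfies $|\Psi|\le8We^{-\omega/\rho}$ on $\R$.

Take $s=\eta\lambda/2$ and $F_s(x)=e^{-s(x-T)}F(x)1\{x>0\}$. The Fourier transform of
$F_s$ is $e^{sT}\Psi(\xi+is)$. By (\ref{eq:poisson}) and Lemma~\ref{lem:omega}, its
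modulus is at most
\[
8W\exp\Big\{sT-\frac1\rho\Big(\frac{2\lambda s}\pi-\frac{s^2}2\Big)\Big\}
\le8W\exp\Big\{-\frac{\eta\lambda s}2+\frac{s^2}2\Big\}=8We^{-\eta^2\lambda^2/8}.
\]
Let $h=e^{-\eta^2\lambda^2/16}$. The Fourier transform of the triangular density on
$[T-h,T+h]$ has $L^1$ norm $2\pi/h$. The average of $F_s$ under this density is
therefore at most $8Wh$ in absolute value. Since $|f|\le1$ and $|f'|\le1$ on $\R$, we
have $|F_s'|=O(\lambda)$ on that interval. Hence $|f(T)|=|F_s(T)|=O(\lambda h)$, which
proves (a).

(b) Give $L^1(\R)\times L^1(-\infty,0)$ the norm
$\|(f,\nu)\|=\|f\|_1+e^{-\lambda^2/2}\|\nu\|_1$. On the subspace of pairs
$(\nu*\phi,\nu)$, consider the linear functional
\[
\Lambda(\nu)=\int_T^\infty(\nu*\phi)(x)\,dx=\int_{-\infty}^0\Phi(m-T)\nu(m)\,dm .
\]
Suppose that $\|(\nu*\phi,\nu)\|\le1$. The function
$\Psi(w)=\int_{-\infty}^0\nu(m)e^{-iwm}dm$ is bounded and continuous on the closed upper
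half-plane and analytic inside. On $\R$ we have $|\Psi(\xi)|\le e^{\lambda^2/2}$ and
$|\Psi(\xi)|e^{-\xi^2/2}\le1$, so $|\Psi|\le e^\omega$. For any $s>0$, writing
$w=\xi+is$, Fourier inversion for $\phi$ and Fubini's theorem give
\[
(\nu*\phi)(x)=\frac1{2\pi}\int_\R\Psi(w)e^{-w^2/2+iwx}\,d\xi .
\]
By (\ref{eq:poisson}) and Lemma~\ref{lem:omega},
\[
|(\nu*\phi)(x)|\le\frac{e^{2\lambda s/\pi+s^2/2-sx}}{2\pi}
\int_\R e^{\omega(\xi)-\xi^2/2}d\xi .
\]
The integral is at most $2\lambda+2/\lambda$. For $x\ge T$, the choice
$s=x-2\lambda/\pi$ gives $|(\nu*\phi)(x)|\le\lambda e^{-(x-2\lambda/\pi)^2/2}$. Hence
$\Lambda$ has norm at most $\beta\equiv\eta^{-1}e^{-\eta^2\lambda^2/2}$.

By the Hahn--Banach theorem, $\Lambda$ extends to the whole space with the same norm.
The extension is represented by bounded functions $(q_1,q_2)$ with $|q_1|\le\beta$ and
$|q_2|\le\beta e^{-\lambda^2/2}$. They satisfy
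\[
\Phi(m-T)=(q_1*\phi)(m)+q_2(m)\qquad\text{for almost every }m<0.
\]
Take $q=1_{(T,\infty)}-q_1$. Then $q*\phi=q_2$ almost everywhere on $(-\infty,0)$. The
claim follows from $\beta\le1$ and the continuity of $q*\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
We omit the subscripts on $\lambda_n$ and $\varepsilon_n$.

\medskip\noindent\emph{Step 1: a point at which one distant study starts to matter.}
Choose $k\in J'$ with $\sigma_k=\sigma_*$. For a small fixed $\beta>0$, define
$\mu^\circ$ by $\mu^\circ_k=a_k$ and $\mu^\circ_l=(1-\beta)\min\{a_l,a_k\}$ for
$l\ne k$. The Lipschitz constraints that do not involve $k$ hold strictly. So do the
others, since $k$ is unscreened and
\[
0\le\mu^\circ_k-\mu^\circ_l\le(b_k-b_l)_++\beta a_k<C_{kl}.
\]
Also $\mu_1^\circ=0$, and $0\le\mu^\circ_l<a_l$ for $l\notin\{1,k\}$. Hence some open
ball around $\mu^\circ$ lies in $\mathcal M$, and on this ball
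\begin{equation}\label{eq:local}
A(\mu)=b+\tau_1,\qquad B(\mu)=b-\max\{\tau_1,\tau_k-a_k\}.
\end{equation}
Fix $t_0>0$ smaller than its radius. Let $\delta$ have maximum regret at most
$b/2+\varepsilon$, and write $p=p_\delta$. On the ball,
\begin{equation}\label{eq:corridor}
1-\frac{b/2+\varepsilon}{A}\le p\le\frac{b/2+\varepsilon}{B}.
\end{equation}
In particular,
\begin{equation}\label{eq:flat}
|p(\mu^\circ-xe_k)-1/2|\le\varepsilon/b\qquad\text{for }0\le x\le t_0 .
\end{equation}
The remainders in Steps 2 and 4 are uniform over such rules.

\medskip\noindent\emph{Step 2: the lower bound in (i).}
Let $\delta$ be monotone, so that $D(y)=\delta(y)-\delta(y-t_0e_k)\ge0$. Put
\[
h=\bar\sigma\lambda/\sqrt n,\qquad v=h(\sigma_k^2e_k-\sigma_1^2e_1)/\bar\sigma^2,
\]
so that $nv'\Sigma^{-1}v=\lambda^2$. Define
\[
m(x)=E_{\mu^\circ+xv}[D(Y)]=p(\mu^\circ+xv)-p(\mu^\circ+xv-t_0e_k).
\]
By (\ref{eq:flat}), $m(0)\le2\varepsilon/b$. By (\ref{eq:local}), (\ref{eq:corridor})
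and $\varepsilon=o(h)$, we have $m(1)=O(h)$. A change of measure gives
$m(x)e^{x^2\lambda^2/2}=E_{\mu^\circ}[D(Y)e^{x\lambda Z}]$, where
$Z=nv'\Sigma^{-1}(Y-\mu^\circ)/\lambda$. For fixed $x\in(0,1)$, H\"older's inequality
yields
\[
m(x)\le e^{-x^2\lambda^2/2}\,m(0)^{1-x}\big(m(1)e^{\lambda^2/2}\big)^x
\le Ln^{-1/2}\lambda\,e^{-(1-x)^2\lambda^2/2}=o(h).
\]
Let $h_1=xh\sigma_1^2/\bar\sigma^2$. At $\mu^\circ+xv-t_0e_k$ we have $B=b+h_1$, so
(\ref{eq:corridor}) gives $p\le1/2-h_1/(2b)+o(h)$. Since $m(x)=o(h)$, the same bound
holds at $\mu^\circ+xv$. At the latter point $A=b-h_1$ and $A+B=2b-xh$. Hence
\[
\Rb\ge A(1-p)\ge b/2-o(h),\qquad r\le(A+B)/4=b/2-xh/4 .
\]
Thus $G(\delta)\ge xh/4-o(h)$, and $x$ can be taken arbitrarily close to one.

\medskip\noindent\emph{Step 3: the upper bound in (i).}
Fix $\eta\in(0,1)$, and take $g=\bar\sigma\lambda/(4\sqrt{(1-\eta)n})$. By
Lemma~\ref{lem:leak}, the monotone rule $\delta^g$ has maximum regret at most
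$b/2+\varepsilon$. By Lemma~\ref{lem:proj}(a), its gap is at most $(1+o(1))g$. Now let
$\eta\downarrow0$.

\medskip\noindent\emph{Step 4: the lower bound in (ii).}
Fix $\eta\in(0,2/\pi)$. Integrating out the coordinates other than $k$ shows that
\[
f(x)=p(\mu^\circ+x\sigma_*n^{-1/2}e_k)-1/2
\]
has the form $q*\phi$ with $|q|\le1$. Since $\lambda=o(\sqrt n)$, (\ref{eq:flat}) gives
$|f|\le e^{-\lambda^2/2}$ on $[-W\lambda,0]$. Let
$h=(2/\pi-\eta)\sigma_*\lambda/\sqrt n$. By Lemma~\ref{lem:2pi}(a) and
$\lambda^2/\log n\to\infty$, the difference $p(\mu^\circ+he_k)-1/2$ is negligible. At
this point $A=b$ and $B=b-h$, so $\Rb\ge b/2-\zeta$ and $r\le b/2-h/4$. Thus
$G(\delta)\ge h/4-\zeta$. Now let $\eta\downarrow0$.

\medskip\noindent\emph{Step 5: the upper bound in (ii).}
Fix $\eta\in(0,2/\pi)$. We use the rule (\ref{eq:mix}) with $\alpha=1-\eta$ and
$g=(\lambda^2\log n)^{1/4}/\sqrt n$. Then $ng^2/\log n\to\infty$ and
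$g=o(\lambda/\sqrt n)$. Lemmas~\ref{lem:proj}(a) and~\ref{lem:leak}, applied with sample
size $\eta n$, give
\begin{equation}\label{eq:two}
\Rb(\mu,\delta^g)\le\min\big\{r(\mu)+2g,\;\;b/2-c\min\{1,\tau_1^2\}+\zeta\big\}.
\end{equation}
Let $\mathcal V=\{\mu:\Rb(\mu,\delta^g)>b/2\}$. On $\mathcal V$, the second bound in
(\ref{eq:two}) makes $|\tau_1|$ negligible, so $d(\mu)\le g/2$. The first bound and
Lemma~\ref{lem:slack}(c) give $t(\mu)\le Lg$ and $t(-\mu)\le Lg$. Hence, for a constant
$L_1$,
\[
|\tau_k|\le\bar a_k\equiv a_k+L_1g\qquad\text{for all }k\in J'\text{ and }\mu\in\mathcal V.
\]

We now construct $\hat S$. For each $k\in J'$, use fresh noise to split $Y^{(1)}_k$ into
two independent $\mathcal N(\tau_k,\vartheta_k^2)$ variables $X_k$ and $\tilde X_k$,
where $\vartheta_k^2=2\sigma_k^2/(\alpha n)$. Let $q$ be the function in
Lemma~\ref{lem:2pi}(b), with $\lambda/\sqrt2$ in place of $\lambda$. It is within the
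negligible amount $\zeta_1=\eta^{-1}e^{-\eta^2\lambda^2/4}$ of an indicator. Define
\[
q_k(x)=\frac{q((x-\bar a_k)/\vartheta_k)+q((-x-\bar a_k)/\vartheta_k)}{1+2\zeta_1},
\qquad\hat S_k=q_k(X_k)\,q_k(\tilde X_k).
\]
The two indicators involved have disjoint supports, so $q_k$ and $\hat S_k$ take values
in $[-2\zeta_1,1]$. The mean $S_k=(E[q_k(X_k)])^2$ lies in $[0,1]$. By
Lemma~\ref{lem:2pi}(b) and a Gaussian tail bound,
\begin{align*}
S_k&\le4e^{-\lambda^2/2}&&\text{if }|\tau_k|\le\bar a_k,\\
1-S_k&\le\zeta&&\text{if }|\tau_k|\ge\bar a_k+(2/\pi+2\eta)\sigma_k\lambda/\sqrt{\alpha n}.
\end{align*}
Compute $\hat S_{\mathcal H}$ from $Y_1^{(1)}$ with $\kappa=g$, and let
\[
\hat S=1-(1-\hat S_{\mathcal H})\prod_{k\in J'}(1-\hat S_k).
\]
Then $\hat S\in[-\zeta,1]$. The factors are independent, so
$1-S=(1-S_{\mathcal H})\prod_k(1-S_k)\in[0,1]$. Thus (\ref{eq:convex}) applies.

Outside $\mathcal V$, (\ref{eq:convex}) gives $\Rb(\mu,\delta)\le b/2$. On $\mathcal V$
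we have
\[
S\le S_{\mathcal H}+\sum_{k\in J'}S_k\le\zeta\tau_1^2+4Ke^{-\lambda^2/2}.
\]
There, Lemma~\ref{lem:slack}(b), (\ref{eq:convex}) and (\ref{eq:two}) give
\[
\Rb(\mu,\delta)\le b/2-c\tau_1^2+\zeta\big(\zeta\tau_1^2+4Ke^{-\lambda^2/2}\big)
\le b/2+\varepsilon .
\]

It remains to bound the gap. We have $\Rb-r\le(1-S)\Delta+2g$. Let
$h=L_1g+(2/\pi+2\eta)\sigma_*\lambda/\sqrt{\alpha n}$. The factor $1-S$ is negligible
unless $|\tau_1|\le2\sigma_1g$ and $|\tau_k|\le a_k+h$ for all $k\in J'$. On that set,
$p_{\RT}=1/2+O(g)$, and both $A$ and $B$ lie in $[b-h-O(g),\,b+O(g)]$. Therefore
\[
\Delta\le\frac{\max\{A,B\}\,|A-B|}{2(A+B)}+O(g)\le(1+o(1))\frac h4 .
\]
Hence $G(\delta)\le(1+o(1))h/4$. Letting $\eta\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subexp}]
If $\log(1/\varepsilon_n)=o(n)$, apply Theorem~\ref{thm:frontier}(i) with
$\min\{\varepsilon_n,1/n\}$ in place of $\varepsilon_n$.

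Conversely, suppose that $G_n\equiv G(\delta_n)\to0$, while $\varepsilon_n\le e^{-cn}$
along a subsequence for some $c>0$. Put $\lambda_n=\sqrt n\max\{G_n^{1/2},n^{-1/4}\}$.
This sequence meets the conditions of Theorem~\ref{thm:frontier}(ii), and
$\varepsilon_n\le n^{-1/2}e^{-\lambda_n^2/2}$ for large $n$ in the subsequence. For those
$n$, the theorem bounds $G_n$ below by a positive constant times
$\max\{G_n^{1/2},n^{-1/4}\}$. This contradicts $G_n\to0$.
\end{proof}

\end{document}
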